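# A CROSS-RATIO CRITERION FOR STAYING WITH A WINNER IN DEPENDENT BERNOULLI BANDITS

Claude

*Autonomous unpublished manuscript*

We consider the Bayesian bandit with two dependent Bernoulli arms. For an arbitrary joint prior, the stay-with-a-winner rule is shown to hold at every finite uniform horizon, and under every reweighting of the two coordinates, if and only if the odds ratios of the prior are bounded by certain cross-ratios. Sufficiency follows from a theorem that strictly contains the rule of Samaranayake (1992). The same theorem removes the usual restriction on the first two discount factors for a class of discount sequences that includes the truncated geometric and linear ones. An example shows that the natural extension of the earlier covariance conditions is false.

*AMS subject classifications.* Primary 62L05; secondary 62C10.
*Key words and phrases.* Dependent arms, stay with a winner, odds ratio, single crossing.

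**1. Introduction.** An arm has the stay-with-a-winner property if, whenever it is optimal and yields a success, it is optimal again. Berry (1972) proved this property for two independent Bernoulli arms and a finite uniform horizon. Berry and Fristedt (1985, Theorem 4.3.8) allowed nonincreasing discounting, provided the first two discount factors are equal or the arm has the smaller mean. Yu (2011) treats independent exponential family arms under the same proviso.

For dependent arms the property can fail [Bradt, Johnson and Karlin (1956)]. Kolonko and Benzing (1985) obtained it for negatively correlated arms and uniform discounting, and Rieder and Wagner (1991) studied it in a general control model by means of likelihood ratio orders. The closest result to ours is Theorem 6.1 of Samaranayake (1992). Under the proviso above and some nondegeneracy assumptions, it gives the property for arm 1 if all posteriors up to the horizon satisfy

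$$\operatorname{Cov}(\theta_1,\theta_2)\le 0,\tag{1.1}$$

or if they all satisfy

$$\operatorname{Cov}(\theta_1,\theta_2)\ge \operatorname{Var}(\theta_2).\tag{1.2}$$

These conditions leave out moderate positive dependence. In particular, they exclude every exchangeable prior with correlation strictly between 0 and 1.

This paper determines which forms of dependence guarantee the rule. For a prior with density $g$ relative to a product measure, the condition is

$$\frac{g(x,y)\,g(x',y')}{g(x',y)\,g(x,y')}\le\frac{(x'-y)(y'-x)}{(x-y)(y'-x')}\qquad\text{for } y<x<x'<y'.\tag{1.3}$$

Theorem 6.2 shows that (1.3) is necessary and sufficient for arm 1 to have the property at all finite uniform horizons and for all priors with density proportional to $u(x)v(y)g(x,y)$. The theorem does not require a density.

Section 2 introduces an order property of priors, called alignment, which follows from either (1.1) or (1.2). Section 3 shows that it also follows from (1.3). Sections 4 and 5 study the advantage of arm 1. In Section 6 we prove the rule for aligned priors, in a quantitative form and for a larger class of discount sequences, and then prove the necessity of (1.3).

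Throughout, $G$ is the prior of $(\theta_1,\theta_2)$ on $[0,1]^2$, and $\sigma_1G$ is the posterior after a success on arm 1. Statements involving $\sigma_1G$ presuppose $E(\theta_1|G)>0$. The discount sequence $\mathbf A=(\alpha_1,\alpha_2,\dots)$ is nonnegative, nonincreasing and summable, and its horizon is the number of its positive terms. Put $\beta_t=\alpha_t-\alpha_{t+1}$ and $\mathbf A^{(1)}=(\alpha_2,\alpha_3,\dots)$. The uniform sequence $\mathbf A_n$ consists of $n$ ones followed by zeros.

The advantage $\Delta(G;\mathbf A)$ is the largest expected discounted number of successes attainable by starting with arm 1, minus the largest attainable by starting with arm 2. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. The prior will enter only through the signed measure

$$\nu_G=(\theta_1-\theta_2)\,G.$$

**2. Order relations on histories.** Earlier proofs compare advantages under different posteriors. Only the sign of the advantage matters, however, so it may be normalized by probabilities other than those of $G$. This section sets up that freedom.

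A history is a vector $h=(s_1,f_1,s_2,f_2)$ of numbers of successes and failures, and $|h|$ is their sum. The empty history is $0$. Adding a success or a failure on arm $i$ gives $\sigma_ih$ or $\phi_ih$. Let

$$L_h=\theta_1^{s_1}(1-\theta_1)^{f_1}\theta_2^{s_2}(1-\theta_2)^{f_2},\qquad m(h)=\int L_h\,d\nu_G .$$

Then $m(h)=m(\sigma_ih)+m(\phi_ih)$ for $i=1,2$.

DEFINITION 2.1. Fix $e\in\{-1,0,1\}$. Write $h\preceq h'$ if each arm is used equally often in $h$ and $h'$, if $s_1\le s_1'$, and if $s_2'-s_2$ is zero or has sign $e$. For $e=0$ the last requirement means $s_2=s_2'$.

A *reference law of length $N$* is a nonnegative function $Q$ on $\{h:|h|\le N\}$ such that $Q(0)=1$ and

$$Q(h)=Q(\sigma_ih)+Q(\phi_ih),\qquad |h|<N,\quad i=1,2.$$

Call $h$ *possible* if $Q(h)>0$. For possible $h$ put $r(h)=m(h)/Q(h)$ and, when $|h|<N$, put $q_i(h)=Q(\sigma_ih)/Q(h)$. Let $Z_i(h)$ be the random history equal to $\sigma_ih$ with probability $q_i(h)$ and to $\phi_ih$ otherwise.

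DEFINITION 2.2. The prior $G$ is *aligned up to stage $N$* if there are a sign $e$ and a reference law $Q$ of length $N$ such that $m$ vanishes wherever $Q$ does and, for all possible $h\preceq h'$:

(A1) $r(h)\le r(h')$;

(A2) if $|h|<N$ and $s_1=s_1'$, then $q_1(h)\le q_1(h')$;

(A3) if $|h|<N$ and $s_2=s_2'$, then $q_2(h')-q_2(h)$ is zero or has sign $e$.

For such a $Q$, and possible $h$ with $|h|<N$, we have

$$r(h)=E\,r(Z_i(h)),\qquad i=1,2.\tag{2.1}$$

The covariance conditions correspond to taking for $Q$ the law determined by $G$ itself.

PROPOSITION 2.1. *Suppose that* (1.1) *holds for every well-defined posterior given a history of length less than $N$, or that* (1.2) *holds for every such posterior. Then $G$ is aligned up to stage $N$.*

PROOF. Take $Q(h)=\int L_h\,dG$, so that $r(h)=E(\theta_1-\theta_2|h)$ and $q_i(h)=E(\theta_i|h)$. Take $e=-1$ under (1.1) and $e=1$ under (1.2). For each of the functions $F=\theta_1-\theta_2$, $F=\theta_1$ and $F=e\theta_2$, every posterior in question satisfies

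$$\operatorname{Cov}(F,\theta_1)\ge0,\qquad e\operatorname{Cov}(F,\theta_2)\ge0.\tag{2.2}$$

Under (1.2) we use here the identity $\operatorname{Cov}(\theta_1-\theta_2,\theta_1)=\operatorname{Var}(\theta_1-\theta_2)+\operatorname{Cov}(\theta_1-\theta_2,\theta_2)$. The other cases are immediate.

A success on arm $i$ changes the posterior mean of $F$ by $\operatorname{Cov}(F,\theta_i)/E\theta_i$. A failure changes it by $-\operatorname{Cov}(F,\theta_i)/E(1-\theta_i)$.

Let $h\preceq h'$ be possible, and let $h_*$ be their coordinatewise minimum. All histories between $h_*$ and $h$, or between $h_*$ and $h'$, are possible. One reaches $h'$ from $h_*$ by successes on arm 1, together with successes on arm 2 if $e=1$ or failures on arm 2 if $e=-1$. One reaches $h$ by the opposite outcomes. Hence (2.2) gives $E(F|h)\le E(F|h_*)\le E(F|h')$. The three choices of $F$ give (A1), (A2) and (A3). □

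LEMMA 2.2. *In the setting of Definition* 2.2, *let $h\preceq h'$ be possible with $|h|<N$. For each $i$, the variables $Z_i(h)$ and $Z_i(h')$ can be coupled so that $Z_i(h)\preceq Z_i(h')$.*

PROOF. Generate both outcomes from one uniform variable. If $s_i\ne s_i'$, one further outcome cannot reverse the sign of $s_i'-s_i$. If $s_i=s_i'$, apply (A2) or (A3). □

**3. The cross-ratio condition.** We now give the general form of (1.3) and show that it implies alignment, with a reference law under which the arms are independent. For intervals, possibly degenerate, $I<I'$ means that every point of $I$ is smaller than every point of $I'$.

DEFINITION 3.1. Let $\mu=|\theta_1-\theta_2|\,G$. The prior $G$ satisfies the *cross-ratio condition* if

$$\mu(I\times J)\,\mu(I'\times J')\le\mu(I'\times J)\,\mu(I\times J')\tag{3.1}$$

for all intervals $J<I<I'<J'$ in $[0,1]$.

On the set $O=\{(y,x,x',y')\in[0,1]^4:y<x<x'<y'\}$ consider the measures

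$$M=\mu(dx,dy)\,\mu(dx',dy'),\qquad M'=\mu(dx',dy)\,\mu(dx,dy').$$

Condition (3.1) says that $M\le M'$ on boxes contained in $O$. Every relatively open subset of $O$ is a countable disjoint union of such boxes. By outer regularity, (3.1) is therefore equivalent to $M\le M'$ on all Borel subsets of $O$. If $G$ has a density relative to a product measure, this is (1.3) almost everywhere, read with denominators cleared.

DEFINITION 3.2. A *tilt* of $G$ is a probability measure proportional to $u(\theta_1)v(\theta_2)G$, where $u$ and $v$ are bounded, measurable and nonnegative.

Tilting changes the marginals and preserves the odds ratios. Every posterior is a tilt. Since tilting multiplies $M$ and $M'$ by the same function, it preserves the cross-ratio condition.

EXAMPLE 3.1. Suppose $g(x,y)$ is nonnegative and is concave in $x\in[0,1]$ for each $y$. For $y<x<x'<y'$,

$$g(x',y')\le\frac{x'}{x}\,g(x,y')\le\frac{x'-y}{x-y}\,g(x,y'),\qquad g(x,y)\le\frac{1-x}{1-x'}\,g(x',y)\le\frac{y'-x}{y'-x'}\,g(x',y).$$

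Multiplying these gives (1.3). This covers every prior of the form

$$\{1+c(x-a)(y-b)\}\,F_1(dx)F_2(dy),$$

whatever the sign of $c$. The Sarmanov bivariate beta priors of Lee (1996) are of this form.

EXAMPLE 3.2. The logarithm of the right side of (1.3) is

$$\int_x^{x'}\frac{y'-y}{(t-y)(y'-t)}\,dt\ \ge\ 4(x'-x)(y'-y).\tag{3.2}$$

Thus (1.3) holds for every smooth positive $g$ with $\partial^2\log g/\partial x\,\partial y\le4$.

For the Lebesgue density proportional to $\exp(cxy)$, the condition holds exactly when $c\le4$. Indeed, the ratio of the two sides of (3.2) tends to 1 as $y\to0$, $y'\to1$ and $x,x'\to1/2$. For $c>0$ this prior is exchangeable and positively correlated, so both (1.1) and (1.2) fail for the prior itself.

Inequality (1.3) is a form of the signed-ratio monotonicity of Quah and Strulovici (2012), applied to the functions $x\mapsto(x-y)g(x,y)$. The first part of the next proof adapts their aggregation argument to measures.

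LEMMA 3.1. *Let $G$ satisfy the cross-ratio condition, and let $u,v$ be bounded, measurable and nonnegative. Put*

$$X=\int(1-\theta_1)u(\theta_1)v(\theta_2)\,d\nu_G,\qquad Y=\int\theta_1u(\theta_1)v(\theta_2)\,d\nu_G.$$

*If $X\ge0\ge Y$, then $X=Y=0$.*

PROOF. Write $G=G_1(dx)K(x,dy)$ and let $F(x)=\int(x-y)v(y)K(x,dy)$. Note that $F(0)\le0\le F(1)$. For $x<x'$ and $t\in\{x,x'\}$ put

$$a_t=\int_{y<x}(t-y)v(y)K(t,dy),\qquad b_t=\int_{y>x'}(y-t)v(y)K(t,dy).$$

These numbers are nonnegative. Integrating $v(y)v(y')$ against $M\le M'$ shows that $a_xb_{x'}\le a_{x'}b_x$ for $G_1\times G_1$-almost all pairs $x<x'$. Also,

$$F(x)\le a_x-b_x,\qquad F(x')\ge a_{x'}-b_{x'}.$$

So $F(x)>0>F(x')$ forces $a_xb_{x'}>a_{x'}b_x$, and this occurs only on a null set of pairs.

Let $c$ be the essential supremum of $\{x:F(x)<0\}$, with $c=0$ if that set is null. It follows that $(x-c)F(x)\ge0$ almost everywhere. If $X\ge0\ge Y$, then

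$$0\le\int(x-c)u(x)F(x)\,G_1(dx)=(1-c)Y-cX\le0.$$

Hence $uF\,G_1=z\delta_c$ for some real $z$, so that $X=(1-c)z$ and $Y=cz$. For $0<c<1$ this gives $z=0$. For $c=0$ we have $z=X\ge0$ and $F(0)\le0$, so $z=0$. For $c=1$ we have $z=Y\le0$ and $F(1)\ge0$, so again $z=0$. □

PROPOSITION 3.2. *A prior satisfying the cross-ratio condition is aligned up to every finite stage $N\ge1$.*

PROOF. Fix $s,f$ with $s+f=N-1$. Consider the closed convex cone in the plane generated by the finitely many vectors

$$\big(m(s,f+1,s_2,f_2),\ m(s+1,f,s_2,f_2)\big),\qquad s_2+f_2\le N.$$

Each point of the cone is a pair $(X,Y)$ as in Lemma 3.1, with $u(x)=x^s(1-x)^f$. The cone therefore misses the compact segment from $(1,0)$ to $(0,-1)$. By strict separation, some linear functional is nonnegative on the cone and negative on the segment. Up to a positive factor it is $Y-\lambda_sX$ with $\lambda_s>0$. Thus

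$$m(s+1,f,s_2,f_2)\ge\lambda_s\,m(s,f+1,s_2,f_2)\qquad\text{whenever } s_2+f_2\le N.\tag{3.3}$$

Set $Q_1(s,N-s)=C\lambda_0\cdots\lambda_{s-1}$ for $0\le s\le N$. For $s+f<N$ set $Q_1(s,f)=Q_1(s+1,f)+Q_1(s,f+1)$, and choose $C$ so that $Q_1(0,0)=1$. Then

$$Q(h)=Q_1(s_1,f_1)\,2^{-s_2-f_2}$$

is a strictly positive reference law. With $e=0$, conditions (A2) and (A3) are trivial.

For fixed $(s_2,f_2)$, (3.3) says that $m(s,f,s_2,f_2)/Q_1(s,f)$ is nondecreasing in $s$ along the row $s+f=N$. Each ratio in a lower row is a weighted mean of the two adjacent ratios in the next row. So the ratios are nondecreasing along every row, which gives (A1). □

**4. The advantage as a function of a signed measure.** For a nonrandomized strategy $\tau$, let $T_\tau(\theta_1,\theta_2)$ be the expected discounted number of pulls of arm 2, given the parameters. The worth of $\tau$ is

$$E(\theta_1|G)\sum_t\alpha_t-\int T_\tau\,d\nu_G.$$

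For any finite signed measure $\nu$ on $[0,1]^2$, let $U^{(i)}(\nu;\mathbf A)$ be the supremum of $-\int T_\tau\,d\nu$ over strategies that start with arm $i$. Put $U=\max(U^{(1)},U^{(2)})$ and $D=U^{(1)}-U^{(2)}$. These functions are positively homogeneous in $\nu$, and

$$\Delta(G;\mathbf A)=D(\nu_G;\mathbf A),\qquad E(\theta_1|G)\,\Delta(\sigma_1G;\mathbf A^{(1)})=D(\theta_1\nu_G;\mathbf A^{(1)}).\tag{4.1}$$

With $\|\cdot\|$ denoting total variation, the definition also gives

$$|D(\nu;\mathbf A)-D(\nu';\mathbf A)|\le2\|\nu-\nu'\|\sum_t\alpha_t,\qquad |D(\nu;\mathbf A)-D(\nu;\mathbf A')|\le2\|\nu\|\sum_t|\alpha_t-\alpha_t'|.\tag{4.2}$$

Part (a) of the next lemma is the recursion of Berry (1972) and Berry and Fristedt (1985, Lemma 4.2.1) in unnormalized form. Part (c) requires nothing of the prior. It replaces the monotonicity in arm 2 on which earlier proofs rely.

LEMMA 4.1. *Let $\mathbf A$ have finite horizon.*

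(a) *With every $D$ on the right evaluated at $\mathbf A^{(1)}$,*

$$D(\nu;\mathbf A)=\beta_1\!\int d\nu+D^+(\theta_1\nu)+D^+((1-\theta_1)\nu)-D^-(\theta_2\nu)-D^-((1-\theta_2)\nu).\tag{4.3}$$

(b) *$D(\nu;\mathbf A)$ is nondecreasing in $\nu$ and is a continuous function of finitely many moments of $\nu$.*

(c) *If $\nu=(\theta_1-\theta_2)H$ for a finite positive measure $H$, then $D(\theta_2\nu;\mathbf A)\le D(\theta_1\nu;\mathbf A)$.*

PROOF. Conditioning on the first outcome gives

$$U^{(i)}(\nu;\mathbf A)=-\alpha_1\mathbf 1_{\{i=2\}}\!\int d\nu+U(\theta_i\nu;\mathbf A^{(1)})+U((1-\theta_i)\nu;\mathbf A^{(1)}).$$

On the right substitute $U=U^{(2)}+D^+$ when $i=1$, and $U=U^{(1)}+D^-$ when $i=2$. Expand once more. The four terms involving one outcome from each arm cancel in the difference, leaving (4.3).

Part (b) follows from (4.3) by induction on the horizon, since $\beta_t\ge0$. Part (c) follows from (b), because $\theta_1\nu-\theta_2\nu=(\theta_1-\theta_2)^2H\ge0$. □

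The other two lemmas of this section will be used to prove necessity. A subscript $n$ on $D$ or $U$ indicates the discount sequence $\mathbf A_n$.

LEMMA 4.2. *Let $\nu$ be as in Lemma* 4.1(c), *and let $\xi\ne0$ be a finite positive measure on $\{0<\theta_1<1\}$. If $n\ge1$ and $D_n(\nu)\ge0$, then $D_n(\nu+\xi)>D_n(\nu)$.*

PROOF. The case $n=1$ is clear. For $n\ge2$ we have $\beta_1=0$. If $D_{n-1}(\theta_1\nu)$ and $D_{n-1}((1-\theta_1)\nu)$ were both negative, Lemma 4.1(c) and (4.3) would give $D_n(\nu)<0$. So one of them is nonnegative. By induction, its positive part increases strictly when $\xi$ is added to $\nu$. No other term of (4.3) decreases. □

LEMMA 4.3. *Fix $0\le y_0<x_0<x_1<y_1\le1$ and $0\le\rho<1$. Let $\mathcal N$ be the family of measures*

$$u_0v_0\,\delta_{(x_0,y_0)}+\rho u_1v_0\,\delta_{(x_1,y_0)}-\rho u_0v_1\,\delta_{(x_0,y_1)}-u_1v_1\,\delta_{(x_1,y_1)},\qquad u_0,u_1,v_0,v_1>0.$$

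(a) *Some $\nu\in\mathcal N$ satisfies $\int d\nu>0>\int\theta_1\,d\nu$.*

(b) *Some $\nu\in\mathcal N$ and $n\ge2$ satisfy $D_n(\nu)>0>D_{n-1}(\theta_1\nu)$.*

PROOF. For (a) take $u_0=v_0=v_1=1$ and $x_0/x_1<u_1<1$.

For (b), first consider a measure carried by a line $\theta_1=x$ with $0<x<1$. The two outcomes of arm 1 lead to proportional measures. It therefore suffices to use strategies that ignore those outcomes, and $U_l^{(1)}=U_{l-1}$. Hence, for such a measure,

$$U_n=\sum_{l=1}^nD_l^-.\tag{4.4}$$

Let $\mathcal S_n$ be the finite set of $n$-stage strategies that ignore the outcomes of arm 1, other than the strategy that always uses arm 1. For $\tau\in\mathcal S_n$, the function $T_\tau$ depends only on $\theta_2$ and takes values in $[1,n]$. Put

$$\ell_n=\min_{\tau\in\mathcal S_n}\frac{T_\tau(y_0)}{T_\tau(y_1)}.$$

Then $1/n\le\ell_n\le1$, the upper bound coming from the strategy that always uses arm 2.

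Let $\omega=(1+\rho)/2$. There are infinitely many $j$ with

$$\rho\,\ell_{j^2}\le\omega\,\ell_{(j+1)^2}.\tag{4.5}$$

Otherwise $\ell_{j^2}$ would decay geometrically in $j$, contrary to $\ell_{j^2}\ge j^{-2}$. For such a $j$ put $n=(j+1)^2$, $\ell=\ell_{j^2}$ and

$$\nu_0=\delta_{(x_0,y_0)}-\rho\ell\,\delta_{(x_0,y_1)},\qquad \nu_1=\rho\,\delta_{(x_1,y_0)}-\ell\,\delta_{(x_1,y_1)}.$$

Both measures have total variation at most 2.

By (4.5), each $\tau\in\mathcal S_n$ satisfies $-\int T_\tau\,d\nu_0\le-(1-\omega)T_\tau(y_0)\le-(1-\omega)$. Always using arm 1 gives 0. Thus

$$D_n(\nu_0)\ge1-\omega.$$

The strategy attaining $\ell_{j^2}$ shows that $U_{j^2}(\nu_1)\ge1-\rho$. By (4.4) there is an $l$ with $1\le l\le j^2$ and

$$D_l(\nu_1)\le-(1-\rho)/n.$$

Let $w=(1-\omega)/(5n)$, $\nu=\nu_0+w\nu_1\in\mathcal N$ and $k=n-l\ge2j+1$. Since $\theta_1^k\nu=x_0^k\nu_0+wx_1^k\nu_1$, (4.2) gives

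$$D_n(\nu)\ge1-\omega-4nw>0,\qquad D_{n-k}(\theta_1^k\nu)\le-\frac{w(1-\rho)}{n}\,x_1^k+4n\,x_0^k.$$

The last bound is negative for large $j$, because $(x_1/x_0)^{2j+1}$ grows faster than $n^3$. Fix such a $j$. For some $0\le i<k$ we then have

$$D_{n-i}(\theta_1^i\nu)\ge0>D_{n-i-1}(\theta_1^{i+1}\nu).$$

The measure $\theta_1^i\nu$ belongs to $\mathcal N$ and has the form required in Lemma 4.1(c). Increase its parameter $v_0$ slightly. The first inequality becomes strict by Lemma 4.2, and the second persists by continuity. □

**5. Monotonicity of the advantage.** In this section $\mathbf A$ has finite horizon $n\ge2$, and $G$ is aligned up to stage $n-1$ with reference law $Q$.

For $|h|=t-1$ write $D(h)=D(L_h\nu_G;(\alpha_t,\alpha_{t+1},\dots))$. If $Q(h)=0$, then $m$ vanishes at $h$ and at all its extensions of length at most $n-1$, so $D(h)=0$ by (4.3). For possible $h$ put $R(h)=D(h)/Q(h)$. Then (4.3) becomes

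$$R(h)=\beta_t\,r(h)+E\,R^+(Z_1(h))-E\,R^-(Z_2(h)),\qquad |h|=t-1<n-1,\tag{5.1}$$

with $R(h)=\alpha_nr(h)$ for $|h|=n-1$.

The first comparison uses the induction of Berry and Fristedt (1985) and Samaranayake (1992, Lemma 5.1), carried out under $Q$.

LEMMA 5.1. *If $h\preceq h'$ are possible, then $R(h)\le R(h')$.*

PROOF. Use backward induction on $|h|$. At length $n-1$ the claim is (A1). At smaller lengths, (A1) compares the first terms in (5.1). Lemma 2.2 and the induction hypothesis compare the other two, since $z^+$ and $-z^-$ are nondecreasing in $z$. □

The second comparison is between consecutive stages. It needs a condition on the discount sequence.

DEFINITION 5.1. A discount sequence with horizon $n$, $2\le n\le\infty$, is of *log-concave type* if

$$\alpha_t=\sum_{s\ge t}p_s\qquad\text{for all finite }t\le n.$$

Here $(p_s)_{s\ge1}$ is a nonnegative summable sequence in which no positive term follows a zero, and $p_s^2\ge p_{s-1}p_{s+1}$ for $s\ge2$.

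Such a sequence describes a random number of trials with a log-concave distribution, possibly cut off at a deadline. Examples are the geometric and truncated geometric sequences, the linear sequence $(n,n-1,\dots,1,0,\dots)$, and Poisson tail probabilities. For a sequence of log-concave type, the ratios $\kappa_t=p_t/p_{t+1}$, $1\le t<n$, are positive and nondecreasing.

LEMMA 5.2. *Let $\mathbf A$ be of log-concave type and let $1\le t\le n-1$. If $h$ and $h'$ are possible, $|h|=t-1$ and $\sigma_1h\preceq h'$, then*

$$R^-(h)\ge\kappa_tR^-(h').$$

PROOF. We may assume $R(h')<0$. Both $\sigma_1h\preceq h'$ and $\phi_1h\preceq h'$ hold. Hence $R^+(Z_1(h))=0$ by Lemma 5.1, and $r(h)\le r(h')$ by (2.1) and (A1). In particular,

$$R(h)=\beta_tr(h)-E\,R^-(Z_2(h)).\tag{5.2}$$

We use backward induction on $t$. If $t=n-1$, then $-R^-\le R=\alpha_nr$ at $Z_2(h)$. So (5.2) and (2.1) give

$$R(h)\le\alpha_{n-1}r(h)\le\alpha_{n-1}r(h')=\frac{\alpha_{n-1}}{\alpha_n}R(h')\le\kappa_{n-1}R(h').$$

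The last step uses $R(h')<0$ and $\alpha_{n-1}\ge\kappa_{n-1}\alpha_n$. The latter follows by summing $p_s\ge\kappa_{n-1}p_{s+1}$ over $s\ge n-1$.

Now let $t<n-1$. Generate $Z_2(h)$ and $Z_2(h')$ from one uniform variable. We claim that $\sigma_1Z_2(h)\preceq Z_2(h')$. This is automatic if $s_2\ne s_2'$. If $s_2=s_2'$, additivity of $Q$ gives $q_2(h)=E\,q_2(Z_1(h))$. By (A3), $q_2(h')-q_2(h)$ is then zero or has sign $e$, which proves the claim.

The induction hypothesis now yields

$$E\,R^-(Z_2(h))\ge\kappa_{t+1}E\,R^-(Z_2(h'))\ge\kappa_tE\,R^-(Z_2(h')).$$

Since $\beta_t=p_t=\kappa_t\beta_{t+1}$, equations (5.2) and (5.1) give

$$R(h)\le\kappa_t\big[\beta_{t+1}r(h')-E\,R^-(Z_2(h'))\big]\le\kappa_tR(h').\qquad\square$$

**6. Staying with a winner.** The first theorem bounds the gain from leaving arm 1 after a success in terms of the gain from not starting with it.

THEOREM 6.1. *Let $\mathbf A$ have horizon $n$, $2\le n\le\infty$. Let $G$ be aligned up to stage $n-1$, or up to every finite stage if $n=\infty$. Suppose that one of the following holds:*

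(a) *$\alpha_1=\alpha_2$ or $E(\theta_1|G)\le E(\theta_2|G)$, in which case put $\kappa=1$;*

(b) *$\mathbf A$ is of log-concave type, in which case put $\kappa=p_1/p_2$.*

*Then*

$$\Delta^-(G;\mathbf A)\ge\kappa\,E(\theta_1|G)\,\Delta^-(\sigma_1G;\mathbf A^{(1)}).\tag{6.1}$$

*In particular, if arm 1 is optimal initially, it is optimal after a success.*

PROOF. Let $n$ be finite. By (4.1) we must show $D^-(0)\ge\kappa D^-(\sigma_10)$. We may assume $D(\sigma_10)<0$, so that $\sigma_10$ is possible.

In case (a) we have $\beta_1m(0)\le0$. Also $D(\phi_10)\le0$, by Lemma 5.1 if $\phi_10$ is possible and trivially otherwise. Lemma 4.1(c) gives $D(\sigma_20)\le D(\sigma_10)<0$. By (4.3),

$$D(0)\le-D^-(\sigma_20)\le D(\sigma_10).$$

In case (b), apply Lemma 5.2 with $h=0$ and $h'=\sigma_10$, and use $Q(\sigma_10)\le Q(0)=1$.

If $n=\infty$, every truncation of $\mathbf A$ with horizon at least 2 satisfies the hypotheses with the same $\kappa$. Inequality (6.1) passes to the limit by (4.2). □

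By Proposition 2.1, case (a) contains both parts of Theorem 6.1 of Samaranayake (1992), without its strictness and support assumptions. By Proposition 3.2 it also applies to the priors of Examples 3.1 and 3.2 that satisfy (1.3), so the inclusion is strict.

REMARK. Case (b) places no restriction on the means. Some special cases were available. Infinite geometric discounting is covered by the index theorem of Gittins and Jones (1974) for independent arms, and by Proposition 5.2 of Samaranayake (1992) under (1.1) or (1.2). Berry and Fristedt (1979) treat regular discounting when one arm is known. In general, case (b) appears to be new even for independent arms.

Some condition on $\mathbf A$ is needed. Take $\mathbf A=(4,1,1,0,\dots)$, $\theta_1=1/2$ and $P(\theta_2=1)=0.4=1-P(\theta_2=0)$. Then arm 1 is uniquely optimal at the first stage and arm 2 at the second.

The next theorem shows that the cross-ratio condition cannot be weakened as a condition on the dependence between the arms.

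THEOREM 6.2. *For any prior $G$ on $[0,1]^2$, the following are equivalent.*

(i) *$G$ satisfies the cross-ratio condition.*

(ii) *Inequality* (6.1) *holds for every tilt of $G$ and every discount sequence of horizon at least 2 for which* (a) *or* (b) *of Theorem* 6.1 *is satisfied.*

(iii) *For every tilt $G'$ of $G$ and every finite $n\ge2$,*

$$\Delta(G';\mathbf A_n)\ge0\quad\text{implies}\quad\Delta(\sigma_1G';\mathbf A_{n-1})\ge0.$$

(iv) *For every tilt $G'$ of $G$, the myopic rule stays with a winner on arm 1. That is, $E(\theta_1-\theta_2|G')\ge0$ implies $E(\theta_1-\theta_2|\sigma_1G')\ge0$.*

*If* (i) *fails, there are a finite $n$ and a tilt $G'$ by polynomials strictly positive on $[0,1]$ such that*

$$\Delta(G';\mathbf A_n)>0>\Delta(\sigma_1G';\mathbf A_{n-1}).\tag{6.2}$$

PROOF. Tilts preserve (i), so (i) implies (ii) by Proposition 3.2 and Theorem 6.1. Clearly (ii) implies (iii). Lemma 3.1 excludes $X+Y\ge0>Y$, so (i) implies (iv).

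Suppose (i) fails. We construct tilts that approach the four-point measures of Lemma 4.3.

Some box in $O$ has $M>M'$. Every box is an increasing union of compact boxes, so there are a compact box $B\subset O$ and a number $\gamma<1$ with

$$M(B)>0,\qquad M'(B)\le\gamma M(B).\tag{6.3}$$

Partition $B$ by halving each nondegenerate side. By additivity, one of the parts satisfies (6.3) with the same $\gamma$. Repeating this gives nested boxes $J_0^k\times I_0^k\times I_1^k\times J_1^k$ that satisfy (6.3). Their closures shrink to a point $(y_0,x_0,x_1,y_1)$ of $B$, and $y_0<x_0<x_1<y_1$.

Put $a_{ij}^k=\mu(I_i^k\times J_j^k)$. The diagonal entries of this matrix are positive, and

$$\frac{a_{01}^ka_{10}^k}{a_{00}^ka_{11}^k}\le\gamma.$$

Pass to a subsequence along which this ratio tends to $\rho^2$, where $0\le\rho<1$.

Multiply the rows and columns by positive constants so that the diagonal entries equal 1. We remain free to multiply one off-diagonal entry by any positive number while dividing the other by it. If both are positive, make them equal. If one is zero, make the other at most $1/k$; this can happen infinitely often only if $\rho=0$. Both off-diagonal entries then tend to $\rho$.

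Let $\nu$ belong to the family $\mathcal N$ for this point and this $\rho$, with parameters $u_i,v_j$. On $I_i^k$ let $u^k$ equal $u_i$ times the constant used for row $i$. On $J_j^k$ let $v^k$ equal $v_j$ times the constant used for column $j$. Let both functions vanish elsewhere. Since $\nu_G=(-1)^j\mu$ on $I_i^k\times J_j^k$, every moment of $u^k(\theta_1)v^k(\theta_2)\nu_G$ converges to the corresponding moment of $\nu$.

Choosing $\nu$ as in Lemma 4.3(a) shows that (iv) fails. Choosing it as in Lemma 4.3(b), and using Lemma 4.1(b), homogeneity and (4.1), gives a tilt that satisfies (6.2). So (iii) fails as well.

Finally, fix a $k$ for which (6.2) holds. Approximate $u^k$ and $v^k$, in $L^2$ of the respective marginals of $G$, by strictly positive polynomials. The products converge in $L^1(G)$, so (6.2) persists by (4.2). □

Theorem 6.2 concerns the whole family of tilts. A single prior may violate (3.1) and still have the property at a given horizon. Interchanging the arms gives the criterion for arm 2.

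The theorem also identifies the parameter sets on which no assumption about the prior is needed.

COROLLARY 6.3. *Let $S\subset[0,1]^2$ be a Borel set. Arm 1 has the stay-with-a-winner property for every prior carried by $S$ and every finite uniform horizon if and only if $S$ contains no two points $(x,y)$ and $(x',y')$ with $y<x<x'<y'$.*

PROOF. If there is no such pair, the left side of (3.1) vanishes for every prior carried by $S$. If there is one, a prior with those two points as its support violates (3.1), and all its tilts are carried by $S$. Apply Theorem 6.2. □

Both (1.1) and (1.2) imply $\operatorname{Cov}(\theta_1,\theta_2)\le\operatorname{Var}(\theta_1)$, which says that a success on arm 1 does not lower $E(\theta_1-\theta_2)$. One might expect this weaker condition, imposed at all stages, to be enough. The last example shows that it is not.

EXAMPLE 6.1. Let $G_\varepsilon$ give weights proportional to $99,1,12,8$ to the points

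$$(0.1,\varepsilon),\quad(0.1,1-\varepsilon),\quad(0.5,\varepsilon),\quad(0.5,1-\varepsilon).$$

We show that for small $\varepsilon>0$ every posterior satisfies

$$0<\operatorname{Cov}(\theta_1,\theta_2)<\min\{\operatorname{Var}(\theta_1),\operatorname{Var}(\theta_2)\},\tag{6.4}$$

and that the rule nevertheless fails at horizon 3.

After a history $h$, put $z=\{(1-\varepsilon)/\varepsilon\}^{s_2-f_2}$. Each parameter takes two values, so the regression slopes satisfy

$$\frac{\operatorname{Cov}(\theta_1,\theta_2)}{\operatorname{Var}(\theta_1)}=\frac{1-2\varepsilon}{0.4}\left[\frac{2z}{3+2z}-\frac{z}{99+z}\right],\qquad \frac{\operatorname{Cov}(\theta_1,\theta_2)}{\operatorname{Var}(\theta_2)}\le\frac{0.4}{1-2\varepsilon}.$$

The bracket is positive, equals $0.39$ at $z=1$, and tends to 0 as $z\to0$ or $z\to\infty$. For small $\varepsilon$ this proves (6.4) for all histories at once.

Now take $\varepsilon=0$ and $\nu=120\,\nu_{G_0}$. Its masses at the four points are $9.9,-0.9,6,-4$. One pull of arm 2 reveals the better arm. Hence

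$$U_3^{(2)}(\nu)=3(4.9)-15.9<0\le U_3^{(1)}(\nu).$$

The masses of $\theta_1\nu$ are $0.99,-0.09,3,-2$, so

$$U_2^{(2)}(\theta_1\nu)=2(2.09)-3.99>0.$$

The measure $\nu$ has positive total mass on each of the two vertical lines. Arm 1 therefore has the larger mean after any observations on arm 1 alone, which gives $U_2^{(1)}(\theta_1\nu)=0$.

Thus $D_3(\nu)>0>D_2(\theta_1\nu)$, and by Lemma 4.1(b) both inequalities persist for small $\varepsilon>0$. Arm 1 is uniquely optimal initially, and arm 2 is uniquely optimal after a success.
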